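\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{Aging Bandits with Time-Varying Channels: A Polynomial Regret Gap Between Queue-Independent and Queue-Dependent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a wireless network in which $M$ sources generate packets at random and share one transmission per slot over $N$ unreliable channels. The channel reliabilities are unknown and may change arbitrarily from slot to slot, subject only to a bound on the probability of long outages. Performance is measured by the Age-of-Information (AoI) regret relative to the best fixed channel. For stationary channels, Atay, Kadota and Modiano showed that observing the queues reduces the AoI regret from $\Theta(\log T)$ to $O(1)$. We show that for time-varying channels it changes the exponent of $T$. First, with two or more sources, the minimax regret of channel policies that ignore the queues is $T^{2/3}$ up to a logarithmic factor, although switching channels carries no charge and one source admits $O(\sqrt T)$ regret. With three or more heavily loaded sources, this holds even if all reliabilities stay arbitrarily close to one. Second, for every packet generation rate below one, we give a queue-dependent algorithm with regret $\tO(T^\alpha)$ for an explicit $\alpha<2/3$. When outages have bounded length, $\alpha=1/2$, which is optimal. The same algorithm has $O(1)$ regret on stationary channels.
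\end{abstract}

\section{Introduction}

The Age-of-Information (AoI) of a source is the age of the newest packet that the destination has received from it. In the \emph{Aging Bandit problem} of Atay, Kadota and Modiano \cite{AKM}, each of $M$ sources generates a packet with probability $\lambda$ per slot. In each slot, a scheduler picks one source and one of $N$ ON/OFF channels with unknown reliabilities. The main finding of \cite{AKM} is that the state of the queues is useful for learning. Standard multi-armed bandit (MAB) algorithms, which ignore the queues, have AoI regret $\Theta(\log T)$. An algorithm that explores while the queues are empty has regret $O(1)$.

Both results assume constant reliabilities, and time-varying statistics are proposed in \cite{AKM} as an extension. We take up this problem without limiting how often or how much the reliabilities change. For throughput, the adversarial MAB algorithm Exp3 \cite{Exp3} has regret $O(\sqrt T)$ in this setting and needs no queue information. We ask whether the same is possible for AoI and, if not, whether the queues help.

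The difficulty is that AoI has memory. A scheduler that has just changed channels carries ages produced by the previous channel. This need not be harmful: a late success on one channel may combine well with an early success on another. In fact, with one source there is a switching rule under which these effects cancel exactly. With two or more sources, we construct channels on which switching raises the expected AoI, however the switching times are chosen from the past outcomes.

Regret for AoI was introduced in \cite{RegretAoI} for one source and stationary channels, following work on queue-length regret \cite{QueueBandits}. Exploration during empty periods is due to Stahlbuhk, Shrader and Modiano \cite{Stahlbuhk}, and Lee and Kim \cite{LeeKim} treat stochastic and adversarial queue-length regret with a single policy. Adversarial channels have been studied through competitive ratios for AoI \cite{Banerjee}, and time-varying AoI cost functions through regret \cite{Tripathi}. The closest work on time-varying reliabilities is by Wang, Zhang, Cheng and Zhao \cite{Wang}. They take $\lambda=1$, bound the total variation of the reliabilities by $V_T=o(T)$, and compare with the most reliable channel of each slot. They show that AoI regret and throughput regret then have the same order, $V_T^{1/3}T^{2/3}$, up to logarithmic factors. That bound is linear when the variation is unrestricted. Against the best fixed channel, we find that the two regrets have different orders.

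Our proofs build on work on bandits with memory. Arora, Dekel and Tewari \cite{ADT} obtain $O(T^{2/3})$ regret by batching. Dekel, Ding, Koren and Peres \cite{DDKP} prove a nearly matching lower bound when switches are charged, and we use their theorem directly. In \cite{Composite}, the same authors simulate a switching cost with a loss equal to the minimum or maximum of two consecutive values. We follow that strategy, but AoI requires a different construction. Testing the observations and falling back to an adversarial algorithm, as we do in Sec.~\ref{sec.Policy}, goes back to Bubeck and Slivkins \cite{BOBW}.

Our main contributions are the following.
\begin{itemize}
\item For every $M\ge2$ and $\lambda\in(0,1]$, queue-independent channel policies have minimax AoI regret $\tilde\Theta(T^{2/3})$, once outages of a sufficiently large constant length are allowed. For $M\ge3$ and $\lambda$ close to one, the same holds with all reliabilities in $[\mu_{\min},1]$, for any $\mu_{\min}\in(0,1)$. For $\lambda=1$, the lower bound applies to all learning algorithms.
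\item For every $\lambda<1$, one queue-dependent algorithm has regret $\tO(T^\alpha)$ with $\alpha<2/3$ on time-varying channels and $O(1)$ on stationary channels. If outages are bounded, its regret is $\tO(\sqrt T)$, which is optimal up to logarithmic factors.
\end{itemize}

Sec.~\ref{sec.Model} describes the model. Sec.~\ref{sec.Regret} treats queue-independent policies, Sec.~\ref{sec.Policy} presents the queue-dependent algorithm, and Sec.~\ref{sec.Conclusion} concludes. The remaining proofs are in the appendices.

\section{System Model}\label{sec.Model}

There are $M$ sources, $N\ge2$ channels and one destination. At the start of each slot $t\in\{1,\dots,T\}$, each source independently generates a packet with known probability $\lambda\in(0,1]$. A new packet replaces any packet waiting at that source. The scheduler then selects a source $m(t)$ and a channel $n(t)$. If the selected source has no packet, it sends a dummy packet. We write $E(t)=1$ if all queues are empty in slot $t$.

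Channel $n$ is ON in slot $t$ with probability $\mu_n(t)\in[0,1]$. The channel states are independent across channels and slots, and independent of the packet generations. A transmission succeeds exactly when its channel is ON, and this \emph{outcome} is the only channel feedback. The reliabilities $\mu_n(t)$ are fixed in advance and unknown.

For an integer $D\ge1$ and $\epsilon\in[0,1)$, let $\cC(D,\epsilon)$ be the set of reliability sequences with
\begin{equation}
\prod_{s=t}^{t+D-1}\bigl(1-\mu_n(s)\bigr)\le\epsilon\;,\quad\forall n,t\;.
\end{equation}
Thus $\cC(1,1-\mu_{\min})$ consists of all sequences with values in $[\mu_{\min},1]$. In $\cC(D,0)$, every outage is shorter than $D$ slots.

\subsection{Age of Information}

Let $g_m(t)$ be the last slot up to $t$ in which source $m$ generated a packet. Let $\tau_m(t)$ be the generation time of its newest packet delivered before slot $t$. Both are $0$ if there is no such packet. A success of source $m$ in slot $t$ sets $\tau_m(t+1)=g_m(t)$. The AoI is $h_m(t)=t-\tau_m(t)$, and $z_m(t)=t-g_m(t)$ is the age of the newest packet at the source. The expected total AoI is
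\begin{equation}
\bar h(T)=\Ex\Bigl[\sum_{t=1}^T\sum_{m=1}^M h_m(t)\Bigr]\;.
\end{equation}

\subsection{Learning Algorithm}

As in \cite{AKM}, a learning algorithm consists of a source policy and a channel policy. We give the learner and the genie the same source policy and study the channel policy. The source policy may be any member of the following class.

\begin{definition}[Regular source policy]\label{def.regular}
A source policy is \emph{regular} if:
i) it selects $m(t)$ by a fixed, possibly randomized, function of $(\vec h(t),\vec z(t))$ that treats the sources symmetrically;
ii) it selects a nonempty queue whenever there is one; and
iii) for some constant $K$, it never selects $m$ when some source $m'$ has $h_{m'}(t)>h_m(t)+K\max_j z_j(t)$.
\end{definition}

The Age-Based Max-Weight policy \cite{KM}, used in the simulations of \cite{AKM}, maximizes $h_m-z_m$. With random tie-breaking it is regular with $K=1$. So is the policy that selects the nonempty queue with the largest AoI.

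A \emph{queue-independent} channel policy chooses $n(t)$ from its past channel choices and their outcomes. A \emph{queue-dependent} channel policy may also use the packet generations and the AoI up to slot $t$. The scheduler already has this information for selecting sources, although it is more than the bit $E(t)$ used in \cite{AKM}. Both types may randomize and may know $T$, $\lambda$, $D$ and $\epsilon$.

The \emph{AoI regret} of a channel policy $\pi$ is
\begin{equation}
R^\pi(T)=\bar h^\pi(T)-\min_n\bar h^{n}(T)\;,
\end{equation}
where $\bar h^n$ refers to always using channel $n$. Let $R_{\rm ind}(T)$ and $R_{\rm dep}(T)$ denote $\inf_\pi\sup_{\cC(D,\epsilon)}R^\pi(T)$ over queue-independent and queue-dependent policies, respectively. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed, and a tilde hides powers of $\log T$.

\begin{remark}[Exponential weights]
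Let $\hat\ell(1),\hat\ell(2),\dots$ be nonnegative vectors and let $p_n(r)\propto\exp(-\eta\sum_{r'<r}\hat\ell_n(r'))$. The standard analysis \cite[proof of Theorem~3.1]{BCB} gives, for every $n$,
\begin{multline}\label{eq.hedge}
\sum_r\bigl(\langle p(r),\hat\ell(r)\rangle-\hat\ell_n(r)\bigr)\\
\le\frac{\ln N}{\eta}+\frac\eta2\sum_{r,n'}p_{n'}(r)\hat\ell_{n'}(r)^2\;.
\end{multline}
Exp3 draws $n_r\sim p(r)$ and sets $\hat\ell_n(r)=\ell_n(r)\ind\{n_r=n\}/p_n(r)$. If the losses $\ell_n(r)\ge0$ are determined by the earlier draws, then for every fixed $n$,
\begin{equation}\label{eq.exp3}
\Ex\sum_r\bigl(\ell_{n_r}(r)-\ell_n(r)\bigr)\le\frac{\ln N}{\eta}+\frac\eta2\,\Ex\sum_{r,n'}\ell_{n'}(r)^2 .
\end{equation}
\end{remark}

\section{Regret Analysis}\label{sec.Regret}

This section determines the minimax regret of queue-independent channel policies.

\begin{theorem}[Lower Bound]\label{thm.lower}
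Fix a regular source policy. Then
\begin{equation}
R_{\rm ind}(T)=\Omega\bigl(T^{2/3}/\log T\bigr)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] $M\ge2$, $\lambda\in(0,1]$, and the class is $\cC(D,\epsilon)$ with any $\epsilon\in[0,1)$ and $D\ge D_0(M,\lambda,K)$.
\item[(b)] $M\ge3$, the reliabilities range over $[\mu_{\min},1]$ with any $\mu_{\min}\in(0,1)$, and $\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(M,\mu_{\min})<1$.
\end{enumerate}
If $\lambda=1$, the bound holds for every learning algorithm, whatever its source policy and whether or not it observes the queues.
\end{theorem}

The next two propositions show that the exponent is tight and that a second source is necessary. They are proved in Appendices~\ref{app.upper} and \ref{app.single}.

\begin{proposition}[Upper Bound]\label{prop.upper}
For all $M$, $\lambda$, $D$ and $\epsilon$, we have $R_{\rm ind}(T)=O(T^{2/3})$.
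\end{proposition}

\begin{proposition}[One Source]\label{prop.single}
If $M=1$, then $R_{\rm ind}(T)=O(\sqrt T)$ for all $\lambda$, $D$ and $\epsilon$.
\end{proposition}

To prove Theorem~\ref{thm.lower}, we first compare the network with a saturated one, whose AoI is explicit. We then define random reliabilities and a statistic $G$ whose mean drops with each channel switch. Finally, we arrange the ON slots so that $-G$ appears in the AoI.

\subsection{The Saturated Network}

Fix a sequence of outcomes, and let $t_1<\dots<t_P$ be its successful slots before $T$. Put $t_k=0$ for $k\le0$ and $t_k=T$ for $k>P$. Let $\sigma_j(t)$ be the $j$th most recent success before slot $t$, or $0$ if there is none. If $\lambda=1$, a regular policy serves the sources cyclically, and the total AoI is
\begin{align}
A&=\sum_{t=1}^T\sum_{j=1}^M\bigl(t-\sigma_j(t)\bigr)\label{eq.A1}\\
&=\sum_{1\le s\le t\le T}\bigl(M-\#\{k: s\le t_k<t\}\bigr)^+\label{eq.A2}\\
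&=\frac12\sum_{k=1}^{P+M}(t_k-t_{k-M})^2+\frac{MT}2\;.\label{eq.A3}
\end{align}
For \eqref{eq.A2}, note that $t-\sigma_j(t)$ counts the intervals $[s,t)$ with fewer than $j$ successes. For \eqref{eq.A3}, sum the AoI of each source between its deliveries. No source policy does better than $A$, because the $j$th largest of the $\tau_m(t)$ is at most $\sigma_j(t)$.

\begin{lemma}\label{lem.sat}
Fix $F,C>0$. Divide the horizon into frames of at most $FQ$ slots, where $Q$ is an integer. Consider outcome sequences that have a success in every frame and successes only at multiples of $Q$. Let $f_i$ be $Q^{-2}$ times the difference between the expected AoI in frame $i$ and the contribution of frame $i$ to \eqref{eq.A1}.

Suppose that either $Q$ is sufficiently large given $\lambda$, or $Q=1$ and $\lambda$ is sufficiently close to $1$. Then, for all $i$, $k\ge0$ and $T$, the values of $f_i$ on two sequences that agree on frames $i-k+1,\dots,i$ differ by at most $C2^{-k}$.
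\end{lemma}

The proof is in Appendix~\ref{app.sat}.

\subsection{Random Reliabilities}

Both constructions have $I=\Theta(T)$ frames, each with one \emph{test slot}. In every other slot, all channels have the same reliability, either $0$ or $1$. Channel $1$ has type $+1$ and the other channels have type $-1$. Fix a queue-independent policy. Let $s_i$ be the type that it selects in test slot $i$, and let $S=\#\{i\ge2:s_i\ne s_{i-1}\}$.

We use the following result \cite[Theorem~2 and Fig.~1]{DDKP}. For $I\ge6$, there are a random $\chi\in\{\pm1\}$ and random losses $\xi_i(s)\in[0,1]$, with $\xi_i(\chi)\le\xi_i(-\chi)$ for all $i$, such that every player who observes only $\xi_i(s_i)$ in round $i$ has
\begin{equation}\label{eq.DDKP}
\Ex\Bigl[\sum_{i=1}^I\bigl(\xi_i(s_i)-\xi_i(\chi)\bigr)+S+1\Bigr]\ge\frac{I^{2/3}}{100\log_2I}\;.
\end{equation}
It is stated for deterministic players and extends to randomized players by conditioning.

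Fix $\kappa\in(0,1]$ and put $q_i(s)=\frac12+\frac{\xi_i(s)}{8M}$. Independently of $(\xi,\chi)$, draw independent uniform signs $u_1,\dots,u_I$. Given these, draw independent signs $v_i$, for $2\le i\le I-4$, with mean $\kappa u_{i-1}u_i/20$. Set $v_i=0$ for all other $i$. In test slot $i$, a channel of type $s$ is OFF with probability
\begin{equation}\label{eq.off}
\kappa\bigl(q_i(s)+su_i/4+\beta_i\bigr)\in[0,\kappa]\;.
\end{equation}
Here $\beta_i$ is a linear function of $(v_{i-1},v_{i-2})$ with $|\beta_i|\le1/16$. The other slots of frame $i$ will also be determined by $(v_{i-1},v_{i-2})$. All these variables are drawn before slot $1$.

With independent uniform variables $U_i$ on $[0,1]$, define
\begin{align*}
x_i&=\ind\{U_i\le\kappa(q_i(s_i)+s_iu_i/4+\beta_i)\}\;,\\
x^\circ_i&=\ind\{U_i\le\kappa(q_i(\chi)+s_iu_i/4+\beta_i)\}\;,\\
x^*_i&=\ind\{U_i\le\kappa(q_i(\chi)+\chi u_i/4+\beta_i)\}\;.
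\end{align*}
Then $x$ represents the failures of the policy and $x^*$ those of a fixed channel of type $\chi$. The auxiliary sequence $x^\circ$ satisfies $x^\circ\le x$. Let $Z=\sum_i(x_i-x_i^\circ)$.

A player in the game of \eqref{eq.DDKP} can draw $u$, $v$ and $U$ privately, and can therefore simulate the policy. Moreover, $\Ex Z=\frac{\kappa}{8M}\Ex\sum_i(\xi_i(s_i)-\xi_i(\chi))$. Hence
\begin{equation}\label{eq.SZ}
\Ex[S+Z]=\Omega\bigl(T^{2/3}/\log T\bigr)\;.
\end{equation}

Let $J(x,v)$ be the expected total AoI for the outcome sequence described by $(x,v)$. The outcomes of a queue-independent policy are independent of the packet generations and of the source policy's randomization. Its regret, averaged over the reliabilities, is therefore at least $\Ex[J(x,v)-J(x^*,v)]$. By \eqref{eq.SZ}, it suffices to find $c>0$, independent of $T$ and of the policy, with
\begin{equation}\label{eq.goal}
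\Ex[J(x,v)-J(x^*,v)]\ge c\,\Ex[S+Z]-O(1)\;.
\end{equation}

Let $\cF_i$ be generated by $(\xi,\chi)$, the internal randomness of the channel policy, and $(u_j,v_j,U_j)_{j\le i}$. Both $s_i$ and $\beta_i$ are $\cF_{i-1}$-measurable, so
\begin{equation}\label{eq.mean}
\Ex[x_i^\circ\mid\cF_{i-1}]=\Ex[x_i^*\mid\cF_{i-1}]=\bar x_i+\kappa\beta_i\;,
\end{equation}
where $\bar x_i=\kappa q_i(\chi)$. Thus a switch has no effect on the conditional mean of $x_i^\circ$. It does affect a third-order correlation.

\begin{lemma}\label{lem.switch}
Let $c_i\in[\frac14,\frac34]$ be functions of $(\xi,\chi)$, and let $G(x)=\sum_{i=2}^{I-4}v_ix_i(x_{i-1}-c_i)$. Then
\begin{equation}
\Ex[G(x^*)-G(x^\circ)]\ge\frac{\kappa^3}{1120}\,\Ex S-\Ex Z-1\;.
\end{equation}
\end{lemma}

\begin{proof}
For $2\le i\le I-4$, we have $\Ex[v_ix_i^\circ\mid\cF_{i-1}]=\kappa^2s_iu_{i-1}/80$. Hence
\[
\Ex G(x^\circ)=\frac{\kappa^2}{80}\sum_i\Ex[s_iu_{i-1}(x^\circ_{i-1}-c_i)]\;.
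\]
If $s_i$ is replaced by $s_{i-1}$, each expectation equals $\kappa/4$. This is also its value for $x^*$, where the type is always $\chi$. Therefore $\Ex[G(x^*)-G(x^\circ)]$ equals
\begin{equation}\label{eq.Gdiff}
\frac{\kappa^2}{40}\sum_i\Ex\bigl[\ind\{s_i\ne s_{i-1}\}\,s_{i-1}u_{i-1}(x^\circ_{i-1}-c_i)\bigr]\;.
\end{equation}
Replacing $x^\circ_{i-1}$ by $x_{i-1}$ changes \eqref{eq.Gdiff} by at most $\Ex Z$.

Now condition on $(\cF_{i-2},x_{i-1},v_{i-1})$, which determines $s_{i-1}$ and $s_i$. Given $\cF_{i-2}$, the sign $s_{i-1}u_{i-1}$ is uniform, and $x_{i-1}$ and $v_{i-1}$ are conditionally independent observations of it. By \eqref{eq.off}, the first favors the value $2x_{i-1}-1$ with likelihood ratio at least $1+\kappa/2$. The second has likelihood ratio at most $\frac{1+\kappa/20}{1-\kappa/20}\le1+\kappa/9$ in either direction. The posterior odds of the value $2x_{i-1}-1$ are thus at least $1+\kappa/3$.

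It follows that the conditional mean of $s_{i-1}u_{i-1}$ has the sign of $x_{i-1}-c_i$ and magnitude at least $\kappa/7$. Since $|x_{i-1}-c_i|\ge1/4$, the $i$th expectation is at least $\frac{\kappa}{28}\mathrm P(s_i\ne s_{i-1})$. At most four switches lie outside the range of the sum.
\end{proof}

The remaining terms of the AoI will be controlled by the next lemma. Call a function $f(x,v)=\sum_{i=1}^If_i(x,v)$ \emph{$C$-local} if each $f_i$ depends only on indices $j\le i$ and, for all $k\ge0$, changes by at most $C2^{-k}$ when the pairs $(x_j,v_j)$ with $i-k<j\le i$ are held fixed. Here $v_j=0$ is allowed at every index.

\begin{lemma}\label{lem.local}
If $f$ is $C$-local, then $|f(x,v)-f(x^\circ,v)|\le2CZ$ and $|\Ex[f(x^\circ,v)-f(x^*,v)]|\le16C\,\Ex S$.
\end{lemma}

\begin{proof}
Changing $x_j$ changes $f_i$ by at most $C2^{-(i-j)}$ for $i\ge j$. This gives the first claim.

Let $f_{i,k}$ be $f_i$ with $(x_j,v_j)$ replaced by $(0,0)$ for $j\le i-k$. Then $f_{i,0}$ is constant and $f_{i,i}=f_i$. The difference $\Delta=f_{i,k}-f_{i,k-1}$ depends only on the indices in $(i-k,i]$, and $|\Delta|\le C2^{1-k}$.

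Put $i'=\max\{1,i-k-2\}$, and let $x^s$ be the sequence $x^\circ$ computed with the constant type $s$. Given $(\xi,\chi)$, the variable $\Delta(x^s,v)$ is a function of $(u_j,U_j)_{j\ge i'}$ and $(v_j)_{j>i'}$, which are independent of $\cF_{i'-1}$. Its law is the same for both values of $s$, because $(u,v)$ and $(-u,v)$ have the same law. Since $s_{i'}$ and $\chi$ are $\cF_{i'-1}$-measurable, $\Ex\Delta(x^{s_{i'}},v)=\Ex\Delta(x^*,v)$.

Finally, $\Delta(x^\circ,v)=\Delta(x^{s_{i'}},v)$ unless the policy switches at one of the at most $k+2$ indices in $(i',i]$. Summing over $i$ and $k$ gives the bound $\sum_{k\ge1}4C2^{-k}(k+2)\,\Ex S=16C\,\Ex S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lower}}

\emph{Case (a).} Take $\kappa=1$ and $\beta_i=0$. The integers $L\ge2M+4$ and $Q$ will be chosen below, in this order. Let $I=\lfloor T/(2LQ)\rfloor-1$ and
\[
e_i=3v_{i-2}-v_{i-1}\;.
\]
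Then $|e_i|\le4$, and $e_i=0$ unless $3\le i\le I-2$. \emph{Burst} $i$ consists of the $M-1$ slots
\[
Q(2Li+e_i+j)\;,\quad j=0,\dots,M-2\;,
\]
in which all channels are ON. Test slot $i$ is $Q(2Li+L)$. All other slots up to $T$ are OFF, and all slots after $T$ are ON. Frame $i$ ends with test slot $i$, except that the last frame ends at $T$. Frames have at most $5LQ$ slots, and the reliabilities belong to $\cC(4LQ,0)$.

We expand \eqref{eq.A3} in the shifts $e_i$. Give the successes in burst $i$ the nominal position $2i$, and a success in test slot $i$ the nominal position $2i+1$. The terms involving the endpoints $0$ and $T$ do not depend on $e$. In every other term,
\[
(t_k-t_{k-M})/Q=Ld_k+o_k+e'_k\;,
\]
where $d_k\le4$ is the difference of nominal positions, $|o_k|\le M$ is the difference of offsets $j$ within bursts, and $|e'_k|\le8$ is the difference of shifts. The shifts increase $\frac12(t_k-t_{k-M})^2/Q^2$ by
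\begin{equation}\label{eq.expand}
Ld_ke'_k+o_ke'_k+(e'_k)^2/2\;.
\end{equation}

Consider the sum of $d_k$ over the successes $t_k$ in burst $i$. Their predecessors $t_{k-M}$ are the $2$nd to $M$th most recent successes before that burst. If $x_{i-1}=0$, these form burst $i-1$, at nominal distance $2$. If $x_{i-1}=1$, then $M-2$ of them are at distance $2$ and one is at distance $3+x_{i-2}$. The sum is therefore $2(M-1)+x_{i-1}(1+x_{i-2})$. Symmetrically, the sum of $d_k$ over $t_{k-M}$ in burst $i$ is $2(M-1)+x_i(1+x_{i+1})$. Thus $\sum_kd_ke'_k=\sum_ie_i\Gamma_i(x)$, where
\[
\Gamma_i(x)=x_{i-1}(1+x_{i-2})-x_i(1+x_{i+1})\;.
\]

Assign the last two terms of \eqref{eq.expand} to the frame of $t_k$. Frame $i$ receives at most $M$ such pairs. They are bounded in terms of $M$ and depend only on indices $i-4,\dots,i$. Given $L$, choose $Q$ by Lemma~\ref{lem.sat} with $F=5L$ and $C=1$. The error in that lemma is then $4$-local, since frame $i$ is determined by $(x_i,v_{i-1},v_{i-2})$. We obtain
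\begin{equation}\label{eq.decomp}
J(x,v)/Q^2=A_0(x)+L\sum_ie_i\Gamma_i(x)+f(x,v)\;.
\end{equation}
Here $A_0$ is $A/Q^2$ at $e=0$, and $f$ is $C_M$-local for a constant $C_M$ that does not depend on $L$.

We now compare $x$ with $x^*$ in each term of \eqref{eq.decomp}. When $e=0$, at least $L^2Q^2/2$ of the intervals in \eqref{eq.A2} contain test slot $i$ and no other possible success. Hence $A_0(x)\ge A_0(x^\circ)+L^2Z/2$. By \eqref{eq.mean}, $x^\circ$ and $x^*$ have the same law, so $\Ex A_0(x^\circ)=\Ex A_0(x^*)$.

Replacing $x$ by $x^\circ$ changes $\sum_ie_i\Gamma_i$ by at most $24Z$. Also, $\sum_ie_i\Gamma_i=-\sum_iv_i(\Gamma_{i+1}-3\Gamma_{i+2})$, and
\[
\Gamma_{i+1}-3\Gamma_{i+2}=x_i(1+x_{i-1}-3x_{i+1})+H_i\;,
\]
where $H_i$ depends only on $x_{i+1},x_{i+2},x_{i+3}$. Evaluate this at $x^\circ$ or $x^*$, and condition on $\cF_i$. By \eqref{eq.mean}, $x_{i+1}$ is replaced by $\bar x_{i+1}$ and $H_i$ by a function of $(\xi,\chi)$. The latter contributes nothing, since $\Ex[v_i\mid\xi,\chi]=0$. For both sequences, therefore, $\Ex\sum_ie_i\Gamma_i=-\Ex G$, with $c_i=3\bar x_{i+1}-1\in[\frac12,\frac34]$.

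Lemmas~\ref{lem.switch} and \ref{lem.local} now give
\begin{align*}
\frac{\Ex[J(x,v)-J(x^*,v)]}{Q^2}\ge{}&\Bigl(\frac{L^2}2-25L-2C_M\Bigr)\Ex Z\\
&+\Bigl(\frac L{1120}-16C_M\Bigr)\Ex S-L\;.
\end{align*}
Choose $L=L(M)$ so that both coefficients are at least $1$. This proves \eqref{eq.goal}, with $D_0=4LQ$.

\emph{Case (b).} Take $\kappa=1-\mu_{\min}$. Let $r_i$ alternate between $\lfloor\frac{M-1}2\rfloor$ and $\lceil\frac{M-1}2\rceil$, so that $r_i\ge1$ and $r_i+r_{i+1}=M-1$. Frame $i$ consists of $r_i$ slots in which all channels are ON, followed by test slot $i$. Let $I$ be the largest number of frames that leaves more than $M$ slots of the horizon. These remaining slots are ON and are added to the last frame. Put
\[
\beta_i=\delta(\gamma_{i-2}v_{i-2}-v_{i-1})\;,\qquad\gamma_i=(2r_i+3+\kappa)/\kappa\;,
\]
where $\delta>0$ is small enough that $|\beta_i|\le1/16$. All reliabilities are at least $\mu_{\min}$.

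We evaluate \eqref{eq.A2}. An interval with three or more test slots contributes only if it runs exactly from test slot $i-1$ to test slot $i+1$, and it then contributes $x_{i-1}x_ix_{i+1}$. Consider next an interval whose test slots are $i$ and $i+1$. It contributes $x_ix_{i+1}$ if it has exactly $M-1$ other slots, and an affine function of $x$ otherwise. There are $r_i+1$ intervals of the former kind. Hence
\[
A(x)=\text{affine}+\sum_i(r_i+1)x_ix_{i+1}+\sum_ix_{i-1}x_ix_{i+1}\;.
\]
By monotonicity of \eqref{eq.A2} and its one-slot intervals, $A(x)\ge A(x^\circ)+Z$.

Let $y$ denote either $x^\circ$ or $x^*$. Since $A$ is multilinear,
\[
A(y)-A(\bar x)=\sum_k(y_k-\bar x_k)\,\partial_kA(y_{<k},\bar x_{>k})\;.
\]
Take expectations using \eqref{eq.mean} and $\Ex[\beta_k\mid\xi,\chi]=0$. With $W_k=y_{k-1}(r_{k-1}+1+\bar x_{k+1}+y_{k-2})$, we get
\begin{align*}
\Ex[A(y)-A(\bar x)]&=\kappa\sum_k\Ex[\beta_kW_k]\\
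&=\kappa\delta\sum_i\Ex[v_i(\gamma_iW_{i+2}-W_{i+1})]\;.
\end{align*}
In $W_{i+2}$, replace $y_{i+1}$ by its conditional mean $\bar x_{i+1}+\kappa\beta_{i+1}$. This gives
\[
\Ex A(y)=B-\kappa\delta\,\Ex G(y)+\Ex f'(y,v)\;,
\]
where $B$ is the same for $x^\circ$ and $x^*$, and
\begin{align*}
c_i&=\gamma_i\bar x_{i+1}-r_i-1-\bar x_{i+2}\;,\\
f'(y,v)&=\kappa^2\delta\sum_i\gamma_iv_i\beta_{i+1}y_i\;.
\end{align*}
If $\bar x_{i+1}=\bar x_{i+2}=\kappa/2$, then $c_i=1/2$. In general $0\le\bar x_j-\kappa/2\le\kappa/(8M)$ and $\kappa\gamma_i\le2M$, so $c_i\in[\frac14,\frac34]$. The function $f'$ is $C'\delta^2$-local for some $C'=C'(M,\kappa)$.

By Lemma~\ref{lem.sat} with $Q=1$, the difference $J-A$ is $C$-local, where $C$ can be made arbitrarily small by taking $\lambda$ close to $1$. Lemmas~\ref{lem.switch} and \ref{lem.local} give
\begin{align*}
\Ex[J(x,v)&-J(x^*,v)]\ge(1-\delta-2C)\,\Ex Z\\
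&+\Bigl(\frac{\kappa^4\delta}{1120}-16C'\delta^2-16C\Bigr)\Ex S-1\;.
\end{align*}
Choosing first $\delta$ and then $C$ small proves \eqref{eq.goal}.

\emph{The case $\lambda=1$.} The queues and the AoI are then functions of the algorithm's past decisions and outcomes. The channel choices of any algorithm therefore form a queue-independent policy. Its total AoI is at least $A$, while the genie attains $A$ on its own channel. The bounds above apply unchanged. \hfill$\square$

\section{Queue-Dependent Learning Algorithm}\label{sec.Policy}

Let $\lambda<1$. Our algorithm uses periods without packet generations in two ways. First, a long such period is likely to empty the queues on every channel, and then a switch costs nothing. Second, as in \cite{AKM,Stahlbuhk}, empty slots are used to probe the channels. When reliabilities vary, the average reliability of a channel does not determine its AoI. The probes are therefore used to estimate the AoI itself.

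Divide time into \emph{blocks} of $D$ slots. A block is \emph{silent} if no packet is generated in it, which has probability $a=(1-\lambda)^{MD}$. Define
\begin{equation}\label{eq.alpha}
\theta=\frac{\ln\epsilon}{\ln a}\in(0,\infty]\;,\qquad\alpha=\frac12+\frac1{6+4\theta}<\frac23\;,
\end{equation}
with $\theta=\infty$ and $\alpha=1/2$ when $\epsilon=0$. We have
\[
h_m(t+1)=\bigl(t+1-g_m(t)\bigr)+\bigl(g_m(t)-\tau_m(t+1)\bigr)\;,
\]
and no policy affects the first term. We therefore define the \emph{cost} of slot $t$ as $\sum_m(g_m(t)-\tau_m(t+1))\ge0$. Let $Y(i)$ be the cost of block $i$ under our algorithm, and let $Y_n(i)$ be its cost when channel $n$ is always used. Put $C_n(i)=\sum_{i'\le i}\Ex Y_n(i')$.

Each block has one \emph{data channel}, which is used whenever $E(t)=0$. When $E(t)=1$, a dummy packet is sent over channel $\psi(t)$, where the $\psi(t)$ are independent and uniform. Dummy packets do not affect the AoI. \emph{Phase} $j\ge1$ consists of blocks $2^j,\dots,2^{j+1}-1$ and has parameters
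\begin{gather*}
w_j=\lceil\sqrt j\,\rceil\;,\qquad k_j=\max\Bigl\{M,\Bigl\lceil\frac{j\ln2}{(3+2\theta)\ln(1/a)}\Bigr\rceil\Bigr\}\;,\\
\eta_j=(a^{k_j}2^{-j})^{1/2}\;.
\end{gather*}

\emph{Estimates.} The \emph{window} of a block $i$ in phase $j$ consists of blocks $i-w_j+1,\dots,i$. Consider a hypothetical network in which all waiting packets are delivered just before the window, and which uses channel $n$ during the window. Let $\phi_n(i)$ be its expected cost in block $i$, given the states of channel $n$ in the window. This is a known function of those states, and $0\le\phi_n(i)\le MD(w_jD+1/\lambda)$. Set
\[
\hat Y_n(i)=\phi_n(i)\,a^{-2w_j}N^{w_jD}
\]
if the last $2w_j$ blocks up to $i$ are silent and, throughout the window, $E(t)=1$ and $\psi(t)=n$. The required channel states have then been observed. Otherwise, and for $i=1$, set $\hat Y_n(i)=0$. Let $\hat C_n(i)=\sum_{i'\le i}\hat Y_n(i')$. Channel $n$ is \emph{certified} for block $i$ of phase $j$ if
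\[
\hat C_n(i-1)+2^{j+1}/j<\hat C_{n'}(i-1)\;,\quad\forall n'\ne n\;.
\]

\emph{Cuts.} Phase $j$ is divided into consecutive \emph{groups} of $k_j$ blocks, with a possible remainder. The end of a group whose blocks are all silent is a \emph{cut}. The data channels are chosen by Algorithm~\ref{alg}.

\begin{algorithm}[t]
\SetAlgoLined
In every slot with $E(t)=1$, probe channel $\psi(t)$\;
After every block, update the estimates $\hat C_n$\;
Use data channel $1$ in block $1$\;
\For{phase $j=1,2,\dots$}{
\If{some channel $n$ is certified for block $2^j$}{
Use data channel $n$ until the phase ends or $n$ is not certified for the next block\;
}
Start a new copy of Exp3 with rate $\eta_j$\;
\While{the phase has not ended}{
Draw a data channel from Exp3\;
Use it for one \emph{epoch}, which lasts until the next cut or the end of the phase\;
Report the cost of the epoch to Exp3\;
}
}
\caption{Queue-Dependent Learning Algorithm}\label{alg}
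\end{algorithm}

\begin{theorem}\label{thm.upper}
Let $\lambda<1$ and fix a regular source policy. The AoI regret of Algorithm~\ref{alg} is:
\begin{enumerate}
\item[(a)] $\tO(T^\alpha)$, uniformly over $\cC(D,\epsilon)$, with $\alpha$ as in \eqref{eq.alpha};
\item[(b)] $O(1)$, for any constant reliabilities $\mu_n>0$ such that a unique channel minimizes the long-run average AoI.
\end{enumerate}
\end{theorem}

\begin{proof}
We run all networks with the same packet generations, channel states and source randomization. Together with $\psi$, we call these the \emph{exogenous} variables.

A \emph{reset} is a run of $M+1$ blocks with two properties. First, every source generates a packet in the last slot of the first block. Second, each of the other $M$ blocks is silent and contains an ON slot of every channel. Disjoint runs are resets independently, each with probability at least $\lambda^Ma^M(1-\epsilon)^{MN}>0$.

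Consider any network whose data channel is constant on each block. In each of the last $M$ blocks of a reset, it delivers a packet unless it is already empty. After a reset, all such networks are therefore in the same state, and their ages never exceed the time since that reset began. In particular, their ages have uniformly bounded moments of every order.

\begin{lemma}\label{lem.good}
There are $\Lambda_j=O(j)$ and events $\cG_j$, determined by the exogenous variables, with $\mathrm P(\cG_j)=1-O(8^{-j})$, on which the following hold for all $n$ and all $i<2^{j+1}$:
\begin{enumerate}
\item[i)] any $\Lambda_j$ consecutive blocks among the first $2^{j+1}$ contain a reset;
\item[ii)] every epoch of phase $j$ has $O(jk_ja^{-k_j})$ blocks;
\item[iii)] $|\sum_{i'\le i}Y_n(i')-C_n(i)|\le j^32^{j/2}$;
\item[iv)] $|\hat C_n(i)-C_n(i)|\le2^j/j$, whichever data channels are used.
\end{enumerate}
\end{lemma}

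The proof is in Appendix~\ref{app.good}. Phase $j$ always costs $O(4^j)$, so the complements of the events $\cG_j$ contribute $O(1)$ to the regret in total. On $\cG_j$, each block of phase $j$ costs $O(j)$. Moreover, over an interval in which two networks use the same data channel, their costs differ by $O(j^2)$, since they agree after the first reset.

\emph{Part (a).} Let $C_*(i)=\min_nC_n(i)$. Let $(s,e]$ be the complete blocks of phase $j$ that precede slot $T$. Let $(s,\sigma]$ be those in which the certified channel is used, so that Exp3 runs on $(\sigma,e]$. Within a phase, $\tO$ hides powers of $j$.

Suppose that $\cG_j$ holds and $\sigma>s$, and let $n$ be the certified channel. It is certified for block $\sigma$, so iv) gives $C_n(\sigma-1)=C_*(\sigma-1)$. Hence $C_n(\sigma)\le C_*(\sigma)+O(1)$. Using iii) and $C_n(s)\ge C_*(s)$, we get
\begin{equation}\label{eq.greedy}
\sum_{s<i\le\sigma}Y(i)\le C_*(\sigma)-C_*(s)+\tO(2^{j/2})\;.
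\end{equation}
This is trivially true if $\sigma=s$.

For the rest of the phase, write $k=k_j$. Condition on the exogenous variables and on the earlier phases. This fixes $\sigma$ and the epochs. Let $\ell_n(r)$ be the cost that the algorithm would incur in epoch $r$, up to block $e$, if it chose channel $n$ from its actual state. On $\cG_j$, ii) gives $\sum_{r,n}\ell_n(r)^2=\tO(2^ja^{-k})$. The right side of \eqref{eq.exp3} is then
\[
\tO\bigl((2^ja^{-k})^{1/2}\bigr)=\tO(2^{j\alpha})\;,
\]
because $a^{-k}=O(2^{j/(3+2\theta)})$.

It remains to compare $\ell_n(r)$ with the cost of always using channel $n$. Call a cut \emph{clean} if every channel has an ON slot in at least $M$ blocks of its group. A network that uses one data channel throughout that group is empty at the cut. Empty networks have the same state, since $\tau_m=g_m$ for all $m$. So, apart from the first two epochs, an epoch that follows a clean cut has $\ell_n(r)$ exactly equal to the sum of $Y_n$ over the epoch. In every other epoch, the difference is $O(j^2)$ on $\cG_j$.

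The expected number of cuts in phase $j$ that are not clean is at most
\[
2^ja^k\cdot Nk^M\epsilon^{k-M+1}\;.
\]
This is zero if $\epsilon=0$. Otherwise it is $\tO(2^ja^{(1+\theta)k})=\tO(2^{j\alpha})$, because $a^k\le2^{-j/(3+2\theta)}$ and $\alpha=1-\frac{1+\theta}{3+2\theta}$.

Apply these bounds to a channel $n$ with $C_n(e)=C_*(e)$. By iii), its cost on $(\sigma,e]$ is at most $C_*(e)-C_*(\sigma)+\tO(2^{j/2})$. Adding \eqref{eq.greedy} gives
\[
\Ex\sum_{s<i\le e}Y(i)\le C_*(e)-C_*(s)+\tO(2^{j\alpha})\;.
\]
The sum over phases telescopes. The first block and any final partial block have expected cost $O(1)$. This proves (a).

\emph{Part (b).} The reliabilities belong to $\cC(D,\epsilon')$ for some $\epsilon'<1$. Properties i) and iv) do not involve $k_j$, so they hold whatever value of $\epsilon$ the algorithm uses. Two networks started at different times agree after their first common reset. Hence $\Ex Y_n(i)$ converges as $i\to\infty$, and so does $C_n(i)/i$.

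Let $n^*$ be the unique minimizer of the limit. For all large $j$, all $n\ne n^*$ and all $i\ge2^j-1$, we have $C_n(i)-C_{n^*}(i)>2^{j+2}/j$. By iv), $n^*$ is then certified throughout phase $j$ on $\cG_j$. On $\cG_{j-1}\cap\cG_j$, phase $j-1$ also contains a reset, so $Y(i)=Y_{n^*}(i)$ throughout phase $j$. Phase $j$ thus adds $O(2^{-j})$ to the regret against $n^*$, which is the best fixed channel for all large $T$. Summing over $j$ proves (b).
\end{proof}

\begin{proposition}\label{prop.sqrt}
In case (a) of Theorem~\ref{thm.lower}, $R_{\rm dep}(T)=\Omega(\sqrt T)$.
\end{proposition}

\begin{proof}
Use the frames of that case with $v=0$. Draw the reliabilities of the two types in each test slot independently and uniformly from $\{0,1\}$. Let $x$ and $x'$ be the failure sequences of the two types. Under any channel policy, the test outcomes are uniform and independent of the packet generations and the source randomization. The average regret is therefore $\frac12\Ex|J(x,0)-J(x',0)|$.

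By \eqref{eq.decomp} and the choice of $L$, raising any $x_i$ from $0$ to $1$ increases $J/Q^2$ by at least $1$. We now use the antichain argument of Erd\H os \cite{Erdos}. The vectors $x$ for which $J/Q^2$ lies in a given half-open unit interval form an antichain. By Sperner's theorem, they have probability at most $2^{-I}\binom I{\lfloor I/2\rfloor}\le I^{-1/2}$. For $I\ge16$, it follows that $|J(x,0)-J(x',0)|>Q^2\sqrt I/8$ with probability at least $1/2$.
\end{proof}

Combining the two sections gives the separation.

\begin{corollary}
Let $\lambda<1$. In both cases of Theorem~\ref{thm.lower},
\[
R_{\rm ind}(T)=\tilde\Theta(T^{2/3})\quad\text{and}\quad R_{\rm dep}(T)=\tO(T^\alpha)\;,
\]
with $\alpha<2/3$. In case (a) with $\epsilon=0$, $R_{\rm dep}(T)=\tilde\Theta(\sqrt T)$.
\end{corollary}

\section{Conclusion}\label{sec.Conclusion}

When channel reliabilities vary arbitrarily, learning to minimize the AoI of several sources is harder than learning to maximize throughput. The AoI creates a switching cost, and policies that ignore the queues have minimax regret $\tilde\Theta(T^{2/3})$. Random packet generation offers times at which this cost is small or zero. An algorithm that uses them has a strictly smaller regret exponent, attains $\tO(\sqrt T)$ under bounded outages, and keeps bounded regret on stationary channels.

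Some questions remain open. For $\epsilon>0$, we have not determined whether the exponent $\alpha$ can be lowered to $1/2$. We also do not know whether the bit $E(t)$ alone gives the same rates. Finally, our results concern growth in $T$. The constants in Theorem~\ref{thm.upper} grow quickly with $M$, $N$ and $D$, and reducing them would matter in practice.

\appendices

\section{Proof of Lemma~\ref{lem.sat}}\label{app.sat}

Let $w=\lfloor\sqrt Q\rfloor-1$. Call a successful slot $t$ \emph{good} if every source generates a packet in $[t-w,t]$. Different successes are good independently, and each fails to be good with probability at most $\nu=M(1-\lambda)^{w+1}$. In both regimes of the lemma, $\nu$ and $w/Q$ can be made arbitrarily small, and $Q-w>Kw$. The constants below depend only on $M$ and $F$.

\emph{Order of service.} Suppose that source $m$ is served at a good slot $t$, and that source $m'$ is not served in $[t,t')$, where $t'>t$ is good. Then $\tau_m(t')\ge t-w$ and $\tau_{m'}(t')\le t-Q$, while $\max_jz_j(t')\le w$. By Definition~\ref{def.regular}, $m$ is not selected in slot $t'$. Consequently, $M$ consecutive good successes serve $M$ distinct sources. If the next $M$ successes are also good, they repeat the same order.

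\emph{Size of $f_i$.} Group the successes before slot $t$ into sets of $M$, going backward in time. If the $j$th set is entirely good or is incomplete, all ages in slot $t$ are $O(jQ)$. Complete sets are entirely good independently, each with probability at least $1-M\nu\ge1/2$. Hence
\begin{equation}\label{eq.moment}
\Ex\Bigl(\sum_mh_m(t)\Bigr)^2=O(Q^2)\;.
\end{equation}
Suppose that the last $M$ successes before $t$ are good, or all of them if there are fewer. They then served distinct sources, so $\sum_mh_m(t)$ exceeds $\sum_j(t-\sigma_j(t))$ by at most $Mw$. The complementary event has probability at most $M\nu$. By \eqref{eq.moment} and the Cauchy--Schwarz inequality, $|f_i|=O(w/Q+\sqrt\nu)$. This proves the lemma for $k\le2M$.

\emph{Decay of memory.} Let $k>2M$, and run one network on each of the two outcome sequences. The common frames before frame $i$ contain at least $k-1$ successes. The contributions of frame $i$ to \eqref{eq.A1} are therefore equal. These successes contain $\lfloor\frac{k-1}{2M}\rfloor\ge\frac k{4M}$ disjoint runs of length $2M$, and we attempt a coupling in each run.

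Until the $M$th success of a run, give the two networks the same packet generations. If these $M$ successes are good, match the sources of the two networks by their order of service. From then on, give matched sources the same packet generations. This preserves the law of each network. If the next $M$ successes are good, matched sources end with the same $\tau_m$ and $g_m$. By symmetry of the source policy, the networks can then be kept equal up to relabeling.

Given the past, each attempt fails with probability at most $2M\nu$. By \eqref{eq.moment} and Cauchy--Schwarz, the two values of $f_i$ differ by $O\bigl((2M\nu)^{k/(8M)}\bigr)$. For small $\nu$, this is at most $C2^{-k}$ for all $k>2M$. \hfill$\square$

\section{Proof of Lemma~\ref{lem.good}}\label{app.good}

It suffices to consider large $j$. A run of $\Lambda$ blocks contains no reset with probability $O(e^{-c\Lambda})$, for a constant $c>0$. A run of $m$ groups contains no cut with probability at most $\exp(-ma^{k_j})$. Union bounds give i) and ii).

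We use the following form of Hoeffding's inequality. Consider at most $2^{j+1}$ variables in $[0,B]$, where the $i$th is determined by the exogenous variables of the last $m$ blocks up to $i$. Splitting them into $m$ subsequences of independent variables shows that their sum deviates from its mean by more than $x$ with probability at most
\begin{equation}\label{eq.hoeffding}
2m\exp\bigl(-x^2/(m^2B^22^j)\bigr)\;.
\end{equation}

For iii), replace $Y_n(i)$ by $0$ if $i>\Lambda_j$ and the preceding $\Lambda_j$ blocks contain no reset. This changes nothing when i) holds. If the constant in $\Lambda_j$ is large, it changes the expected sum by $O(1)$. The new variables satisfy the assumptions of \eqref{eq.hoeffding} with $m,B=O(j)$. Taking $x=j^32^{j/2}/2$ gives probability $e^{-\Omega(j^2)}$, and a union bound over $n$ and $i$ proves iii).

For iv), let block $i$ have a window of $w$ blocks. Define $V_n(i)$ in the same way as $\hat Y_n(i)$, but without the requirement $E(t)=1$. The packet generations, the probes and the channel states are independent, so $\Ex V_n(i)=\Ex\phi_n(i)$. The hypothetical network that defines $\phi_n(i)$ agrees in block $i$ with the network that always uses channel $n$, provided that the first $w-1$ blocks of the window contain a reset. The moment bounds and Cauchy--Schwarz give
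\[
|\Ex V_n(i)-\Ex Y_n(i)|=O(e^{-c'w})
\]
for a constant $c'>0$.

Consider the $w$ blocks just before the window. Let $V'_n(i)=V_n(i)$ if fewer than $M$ of them contain an ON slot of every channel, and let $V'_n(i)=0$ otherwise. Then $\Ex V'_n(i)=O(we^{-c'w})$, after reducing $c'$ if necessary. If at least $M$ of them do, and the last $2w$ blocks are silent, then the system is empty throughout the window. For any choice of data channels, therefore,
\[
V_n(i)-V'_n(i)\le\hat Y_n(i)\le V_n(i)\;.
\]
Up to the end of phase $j$, the total bias of either bound is
\[
\sum_{j'\le j}O\bigl(2^{j'}w_{j'}e^{-c'w_{j'}}\bigr)=o(2^j/j)\;.
\]
Both bounds satisfy the assumptions of \eqref{eq.hoeffding} with $m=2w_j$ and $B=e^{O(\sqrt j)}$. Taking $x=2^{2j/3}$ and a union bound over $n$ and $i$ proves iv). \hfill$\square$

\section{Proof of Proposition~\ref{prop.upper}}\label{app.upper}

We use the batching method of \cite{ADT}. Run Exp3 on epochs of $B=\lceil T^{1/3}\rceil$ blocks of $D$ slots, with $\eta=(TB)^{-1/2}$. Let $\ell_n(r)$ be the expected AoI in epoch $r$ if channel $n$ is used, given the earlier outcomes and the states of channel $n$ in the epoch. A queue-independent policy can compute this loss for the channel that it used. Conditionally on all channel states, \eqref{eq.exp3} applies.

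For $\lambda<1$, use the resets defined in the proof of Theorem~\ref{thm.upper}. For $\lambda=1$, call a reset any run of $M$ blocks that each contain an ON slot of every channel. After such a run, all ages are at most $MD$, and networks that used the same channel during it agree up to relabeling.

In both cases, the distances from a given slot to the previous and the next reset have geometric tails. Hence $\Ex\ell_n(r)^2=O(B^2)$. Also, $\Ex\ell_n(r)$ is within $O(1)$ of the expected AoI in epoch $r$ of the network that always uses channel $n$. The regret is therefore $O(\sqrt{TB}+T/B)=O(T^{2/3})$. \hfill$\square$

\section{Proof of Proposition~\ref{prop.single}}\label{app.single}

Condition on the channel states. Treat all channels as ON in slot $T$, which does not affect the AoI. Let $r_n(t)$ be one plus the number of consecutive OFF slots of channel $n$ starting at $t$, and let $k(t)=t-\sigma_1(t)$. A \emph{cycle} ends at each success.

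The policy holds a distribution $p(t)$ over channels that is fixed during each cycle. In slot $t$, it draws a new channel from $p(t)$ with probability $1/k(t)$, and otherwise keeps its channel. This is the rule of reservoir sampling \cite{Vitter}. Put $\Psi(t)=k(t)r_{n(t)}(t)$ and $\Psi(0)=k(0)=0$. Whether or not slot $t-1$ was successful, $(k(t)-1)r_{n(t-1)}(t)=\Psi(t-1)-k(t-1)$. Hence
\[
\Ex\Psi(t)=\Ex\bigl[\Psi(t-1)-k(t-1)+\langle p(t),r(t)\rangle\bigr]\;.
\]
Since $\Psi(T)=k(T)$, summing over $t$ gives
\begin{equation}\label{eq.linear}
\Ex\sum_tk(t)=\Ex\sum_t\langle p(t),r(t)\rangle\;.
\end{equation}
In particular, $\sum_tk(t)=\sum_tr_n(t)$ for a fixed channel $n$.

Given the past, the probability that slot $t$ contains the last draw of its cycle and that the draw is $n$ equals
\[
\frac{p_n(t)}{k(t)}\prod_{j=k(t)+1}^{X}\Bigl(1-\frac1j\Bigr)=\frac{p_n(t)}X\;,
\]
where $X=k(t)+r_n(t)-1$. In that event, the policy assigns to the cycle the estimate $\hat\ell_n=Xr_n(t)/p_n(t)$, with zero for the other channels. It then updates $p$ by exponential weights. Summed over cycles, $\hat\ell_n$ has mean $\sum_tr_n(t)$, and $p_n\hat\ell_n^2$ has mean at most $\Ex\sum_t(k(t)+r_n(t))r_n(t)^2$.

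Now average over the channel states. The variable $r_n(t)$ has bounded moments and is independent of $k(t)$. By \eqref{eq.linear}, $\Ex\sum_tk(t)=O(T)$. With $\eta=T^{-1/2}$, \eqref{eq.hedge} and \eqref{eq.linear} show that the regret in $\sum_tk(t)$ is $O(\sqrt T)$.

Finally, given the outcomes, the mean of $h_1(t)$ is $k(t)+\sum_{j=1}^{\sigma_1(t)}(1-\lambda)^j$. The last sum is at most $(1-\lambda)/\lambda$ for every policy. For a fixed channel, its expected shortfall from this value, summed over $t$, is
\[
\sum_{j\ge1}(1-\lambda)^j\,\Ex\#\{t\le T:\sigma_1(t)<j\}=O(1)\;,
\]
since the $j$th expectation is $O(j)$. The AoI regret is thus $O(\sqrt T)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AKM} E.~U. Atay, I.~Kadota, and E.~Modiano, ``Aging bandits: Regret analysis and order-optimal learning algorithm for wireless networks with stochastic arrivals,'' arXiv:2012.08682, 2020.

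\bibitem{Exp3} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, 2002.

\bibitem{RegretAoI} S.~Fatale, K.~Bhandari, U.~Narula, S.~Moharir, and M.~K. Hanawal, ``Regret of age-of-information bandits,'' arXiv:2001.09317, 2020.

\bibitem{QueueBandits} S.~Krishnasamy, R.~Sen, R.~Johari, and S.~Shakkottai, ``Regret of queueing bandits,'' in \emph{Proc. NeurIPS}, 2016.

\bibitem{Stahlbuhk} T.~Stahlbuhk, B.~Shrader, and E.~Modiano, ``Learning algorithms for minimizing queue length regret,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{LeeKim} J.~Lee and C.~Kim, ``A parameter-free best-of-both-worlds policy for queueing bandits,'' arXiv:2611.02431, 2026.

\bibitem{Banerjee} S.~Banerjee, R.~Bhattacharjee, and A.~Sinha, ``Fundamental limits of age-of-information in stationary and non-stationary environments,'' in \emph{Proc. IEEE ISIT}, 2020.

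\bibitem{Tripathi} V.~Tripathi and E.~Modiano, ``An online learning approach to optimizing time-varying costs of AoI,'' in \emph{Proc. ACM MobiHoc}, 2021.

\bibitem{Wang} X.~Wang, J.~Zhang, X.~Cheng, and Y.~Zhao, ``Regret for age-of-information scheduling under non-stationary channels,'' arXiv:2611.39560, 2026.

\bibitem{ADT} R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{Proc. ICML}, 2012.

\bibitem{DDKP} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' in \emph{Proc. ACM STOC}, 2014; arXiv:1310.2997.

\bibitem{Composite} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Online learning with composite loss functions,'' in \emph{Proc. COLT}, 2014; arXiv:1405.4471.

\bibitem{BOBW} S.~Bubeck and A.~Slivkins, ``The best of both worlds: Stochastic and adversarial bandits,'' in \emph{Proc. COLT}, 2012.

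\bibitem{KM} I.~Kadota and E.~Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' arXiv:1905.07020, 2019.

\bibitem{BCB} S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol.~5, 2012.

\bibitem{Erdos} P.~Erd\H os, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, 1945.

\bibitem{Vitter} J.~S. Vitter, ``Random sampling with a reservoir,'' \emph{ACM Trans. Math. Softw.}, vol.~11, 1985.

\end{thebibliography}

\end{document}
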